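# A Power Law Between Coherence and Decoding Cost in Compressive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive optimization over $N$ bits needs a sketch matrix whose $2^N$ columns are well separated, and for which the column best correlated with a given vector is cheap to find. We prove that these requirements are incompatible for exact linear and semidefinite programming decoders, whatever the sketch. If the decoder has size $r$, then every set containing a fraction $\alpha$ of the columns has coherence at least $1-C(\ln(rN/\alpha)/N)^c$, where $C,c>0$ are absolute constants. No symmetry, algebraic structure or bound on the number of rows is assumed. In particular, under a polynomial-size decoder almost every column has another column at distance $N^{-\Omega(1)}$, and the location of a noisy spike has zero error exponent. Block sketches show that the law is correct up to the value of $c$.

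## Introduction

Compressive methods handle a function on $2^N$ bit-strings through a short vector of generalized moments, called a sketch. Their running time rests on one operation, repeated at each iteration of matching pursuit: finding the column of the sketch matrix that is best correlated with a given vector.

The Monte-Carlo Compressive Optimization (MCCO) algorithm of Chevalier, Yamaguchi, Roga and Takeoka [1] brings out a conflict in the choice of this matrix. They ask that it behave as a quasi-isometry, with coherence below one, and that it be easy to decode. Their sketches on windows of $k$ bits are decoded by dynamic programming, but have coherence $1-1/(N-k+1)$. Their Gaussian sketch has coherence about $0.31$, but is decoded by exhaustive search. They leave a quantitative description of good sketches open. One may hope that a better design would have both properties, at least after discarding some troublesome columns.

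Earlier obstructions depend on the form of the decoder or of the matrix. Good codes have no small trellis [2]. For general linear and semidefinite programs, the relevant measure is extension complexity [3,4]. Lower bounds for semidefinite programs are known by counting [5], and for structured problems such as cuts and constraint satisfaction [6]. Exponential bounds were recently obtained for matchings and constraint satisfaction [7–9]. Fawzi [10] bounded the size of linear programs that approximate the Gaussian width of the set of density matrices. These statements do not cover an arbitrary matrix about which only distances between columns are known.

In this work, we prove a lower bound from these distances alone. It remains effective when the coherence tends to one at a small polynomial rate, and when only a vanishing fraction of the columns are separated. The proof follows the posterior distribution of a column observed in Gaussian noise. Its central step shows that, under a small decoder, a near-tie between two columns forces a near-tie between two columns at half the distance. We use one ingredient from the recent literature: after noise, a positive semidefinite function on the cube is close to a positive semidefinite polynomial of low degree [9, Theorem 3.4].

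The Methods define the decoding model and list standard tools. The Results state the main theorem and its consequences, and the Theoretical Analysis proves it. The Discussion addresses the value of the exponent. The Supplementary Information proves the version of the approximation lemma that we need.

## Methods

### Sketches and convex decoders

A *sketch* is a real $d\times 2^N$ matrix with distinct unit columns $\phi_x$, $x\in\{0,1\}^N$. We write $V$ for the set of columns. Its *coherence* is $\mu=\max_{x\ne x'}|\langle\phi_x,\phi_{x'}\rangle|$. Given $y\in\mathbb R^d$, matching pursuit must solve

**Decoding problem** $\qquad \arg\max_x\ \langle y,\phi_x\rangle.$

When $y$ is the sketch of a thresholded sample, this is Problem II of [1]. Later iterations solve it with a residual in place of $y$.

**Definition 1** (Decoder size). For a convex set $K$, let $\operatorname{xc}(K)$ be the least $r$ such that $K$ is an affine image of an affine section of the cone $\mathbb S^r_+$ of positive semidefinite $r\times r$ matrices. The *decoder size* of a sketch is $\operatorname{xc}(\operatorname{conv}V)$.

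This is the size of the smallest semidefinite formulation of the decoding problem whose constraints do not depend on $y$. Auxiliary variables and unlimited preprocessing are allowed. A linear program with $r$ inequalities has size at most $r$, and so does dynamic programming along an acyclic graph with $r$ edges.

### Standard tools

Throughout, $g$ is a standard Gaussian vector, $h_K(y)=\sup_{x\in K}\langle y,x\rangle$, and $w(K)=\mathbb E\,h_K(g)$ is the Gaussian width. A set is *$\delta$-separated* if its points are at mutual distance at least $\delta$. For the first three facts below, see [11].

**(F1) Concentration.** If $f$ is $b$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ beyond $s$ has probability at most $e^{-s^2/2b^2}$.

**(F2) Width and cardinality.** A finite subset $U$ of the unit ball has $w(U)\le\sqrt{2\ln|U|}$. If it is $\delta$-separated, then $w(U)\ge c_S\,\delta\sqrt{\ln|U|}$ for an absolute $c_S>0$ (Sudakov).

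**(F3) Transport.** If $X$ has relative entropy $\Delta$ with respect to $\mathcal N(a,\tau I)$ and $f$ is 1-Lipschitz, then $|\mathbb Ef(X)-\mathbb Ef(a+\sqrt\tau g)|\le\sqrt{2\tau\Delta}$.

**(F4) Cuts.** Let $\operatorname{xc}(K)=r$. Intersecting $K$ with a half-space gives size at most $r+1$. Intersecting it with a half-space and a ball gives size at most $4r^2$. Indeed, $\dim K\le r^2$, and a ball of dimension $n$ is described by a matrix inequality of size $n+1$.

**(F5) Factorization** [4]. Let $\operatorname{xc}(K)=r$. To the affine functions $f\ge0$ on $K$ and the points $u\in K$ one can assign matrices $A_f,B_u\in\mathbb S_+^{r+1}$ with $f(u)=\langle A_f,B_u\rangle$. This is strong duality, applied on the smallest face of the cone containing the feasible set.

## Results

**Theorem 1.** There are absolute constants $C>0$ and $c\in(0,1)$ with the following property. Let a sketch have decoder size $r$, and let $V_0\subseteq V$ contain $\alpha2^N\ge2$ columns. Then there are distinct $u,u'\in V_0$ with
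$$\langle u,u'\rangle\ \ge\ 1-C\left(\frac{\ln(rN/\alpha)}{N}\right)^{c}.$$

Taking $V_0=V$ gives the price of low coherence.

**Corollary 1.** Every sketch has decoder size
$$r\ \ge\ N^{-1}\exp\!\Big(N\big((1-\mu)/C\big)^{1/c}\Big).$$

Thus $1-\mu\ge N^{-o(1)}$ already forces size $\exp(N^{1-o(1)})$, and $1-\mu\ge N^{-c/2}$ forces size $\exp(\Omega(\sqrt N))$. The freedom to choose $V_0$ shows that close pairs are also typical.

**Corollary 2.** There is an absolute $C'$ such that, if $\ln r\le\sqrt N$, all but a fraction $e^{-\sqrt N}$ of the columns have inner product at least $1-C'N^{-c/2}$ with another column. For each such column $\phi_x$ and each $T>0$, decoding $y=\phi_x+g/\sqrt T$ fails to return $x$ with probability at least $\frac14\exp(-C'TN^{-c/2})$.

*Proof.* For the first claim, apply Theorem 1 to the set of exceptional columns. For the second, a column at distance $D$ beats $\phi_x$ with probability $P(g_1\ge\sqrt T D/2)\ge\frac14e^{-TD^2/4}$. ∎

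By comparison, a union bound gives failure probability at most $2^Ne^{-T(1-\mu)/4}$. When $\mu$ is bounded away from one and $T$ is a large multiple of $N$, this is exponentially small in $N$. Under a small decoder, the failure probability at the same noise level is $e^{-o(N)}$.

Both $r$ and $\alpha$ must enter Theorem 1 through a power law. Split the string into $N/k$ disjoint blocks, and take as rows the normalized indicators of all patterns on each block. Then $1-\mu=k/N$, and $\operatorname{conv}V$ is a product of simplices with $r\le 2^kN/k$. For $k=1$, a greedy code of Hamming distance $j$ selects columns with coherence at most $1-j/N$ and $\ln(1/\alpha)\le j\ln(N+1)$.

## Theoretical Analysis

We first treat nearly orthogonal vectors (Proposition 1), then sets with a fixed separation (Proposition 2). Both statements apply to any convex set that approximates the Gaussian width. This robustness lets us apply Proposition 2, always with separation $1/2$, at smaller and smaller scales.

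### Nearly orthogonal vectors

For functions on $\{\pm1\}^m$, the noise operator $\mathsf N_\rho$ multiplies each monomial $x^S$ by $\rho^{|S|}$. Norms of matrix-valued functions use the uniform measure and the Frobenius norm. The next lemma is a version of [9, Theorem 3.4], and we do not claim it as new.

**Lemma 1.** Let $1\le n\le m$, $q=3+\ln(m/n)$ and $\rho=2^{-8}q^{-1/2}$. Let $A:\{\pm1\}^m\to\mathbb S^r_+$ satisfy $\operatorname{tr}A\le r$ everywhere. There is a polynomial $\Sigma$ of degree at most $2n$, positive semidefinite on the cube, with $\|\mathsf N_\rho A-\Sigma\|_2\le3r^2e^{-n}$.

*Proof.* See the Supplementary Information. ∎

**Proposition 1.** There are absolute constants $\kappa\in(0,1/4)$, $c_0>0$ and $k_0$ with the following property. Let a convex subset $K$ of the unit ball contain vectors $u_1,\dots,u_k$, with $k\ge k_0$, $\|u_i\|\ge1/2$, and $|\langle u_i,u_j\rangle|\le\kappa$ for $i\ne j$. If $w(K)\le10\sqrt{\ln k}$, then $\operatorname{xc}(K)\ge k^{c_0}$.

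*Proof.* Put $\beta=4\kappa$ and
$$n=\Big\lfloor\frac{\ln k}{2\ln(1/\beta)}\Big\rfloor,\qquad m=\Big\lfloor\frac n{2\beta^2}\Big\rfloor,\qquad \ell=12\sqrt{\ln k},$$
and take $\rho$ from Lemma 1. For large $k$, the ratio $\rho^2\beta m/\ell^2$ is of order $1/(\beta\ln^2(1/\beta))$. Fix $\beta\le e^{-2}$ so that $\rho\sqrt{\beta m}\ge8\ell$ for all large $k$.

Let $\Omega$ be a standard Gaussian matrix with $m$ rows. Define
$$a_i=\Omega u_i/\sqrt m,\qquad z_i=\sqrt\beta\,\operatorname{sign}(a_i),\qquad \Lambda_{ij}=\sum_{|S|\le2n}z_i^Sz_j^S .$$
We bound $\Lambda_{ij}$ by the usual low-degree second moment computation [12]. For $i\ne j$, the products $\xi_l=\operatorname{sign}(a_{il}a_{jl})$ are independent. Their mean is $\frac2\pi\arcsin$ of the cosine between $u_i$ and $u_j$, so it is at most $\beta$ in absolute value. The number $\Lambda_{ij}$ is the sum of the first $2n+1$ coefficients of the polynomial $\zeta\mapsto\prod_l(1+\zeta\beta\xi_l)$. Cauchy's formula on $|\zeta|=1$ therefore gives
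$$\mathbb E|\Lambda_{ij}|\le(2n+1)(1+3\beta^2)^{m/2}\le(2n+1)e^{3n/4}.$$
On the diagonal, $\Lambda_{ii}\le\beta^{-2n}(1+\beta^2)^m\le ke^{n/2}$.

Let $\mathcal B$ be the set of $x\in\{\pm1\}^m$ for which $h_K(\pm\Omega^Tx/\sqrt m)>\ell$ for either sign. By (F1), its expected density is at most $2k^{-2}$. For large $k$, Markov's inequality and the law of large numbers let us fix $\Omega$ so that:

- $\mathcal B$ has density at most $1/k$;
- $\sum_{i,j}|\Lambda_{ij}|\le k^2e^n$;
- the set $\mathcal I$ of indices with $\|a_i\|_1\ge\sqrt m/4$ and $\|a_i\|\le2$ has at least $k/2$ elements.

By (F5), for $x\notin\mathcal B$ we have $\ell-\langle x,a_i\rangle=\langle A(x),B_i\rangle\in[0,2\ell]$, with positive semidefinite factors. We rescale them, in the spirit of [5]. Restrict to the span of the ranges of the $A(x)$, whose dimension is $R\le\operatorname{xc}(K)+1$. Apply a congruence taking a matrix of maximal determinant in $\operatorname{conv}\{A(x)\}$ to the identity, and the inverse congruence to the $B_i$. First-order optimality gives $\operatorname{tr}A(x)\le R$. Since the identity is a convex combination of the $A(x)$, we also have $\operatorname{tr}B_i\le2\ell$.

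Set $A=0$ on $\mathcal B$ and take $\Sigma$ from Lemma 1. On the whole cube,
$$\ell-\langle x,a_i\rangle=\langle A(x),B_i\rangle+\mathbf 1_{\mathcal B}(x)\,(\ell-\langle x,a_i\rangle).$$
Apply $\mathsf N_\rho$ and keep the terms of degree at most $2n$. This gives
$$\ell-\rho\langle x,a_i\rangle=\langle\Sigma(x),B_i\rangle+\langle E(x),b_i\rangle,\tag{1}$$
where $b_i=(B_i,\ell,-a_i)$ and $E$ is the part of degree at most $2n$ of
$$\big(\mathsf N_\rho A-\Sigma,\ \mathsf N_\rho\mathbf 1_{\mathcal B},\ \mathsf N_\rho(x\mathbf 1_{\mathcal B})\big).$$
Since $k\ge e^{4n}$, we have $\|E\|_2\le3R^2e^{-n}+\sqrt{(m+1)/k}\le4R^2e^{-n}$. Also $\|b_i\|\le3\ell$ for $i\in\mathcal I$.

Evaluate the multilinear identity (1) at $z_i$, for $i\in\mathcal I$. The left side is at most $-\ell$. The matrix $\Sigma(z_i)$ is an average of values of $\Sigma$ on the cube, so it is positive semidefinite. Summing over $\mathcal I$ and applying Cauchy–Schwarz to the Fourier coefficients of $E$, we get
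$$\frac{\ell k}2\le\Big|\sum_{i\in\mathcal I}\langle E(z_i),b_i\rangle\Big|\le\|E\|_2\Big(\sum_{i,j\in\mathcal I}\Lambda_{ij}\langle b_i,b_j\rangle\Big)^{1/2}\le12\,\ell k\,R^2e^{-n/2}.$$
Hence $R^2\ge e^{n/2}/24$, which proves the claim. ∎

### Sets with a fixed separation

**Proposition 2.** For every $\delta>0$ there are $\eta,\gamma,w_0>0$ with the following property. Let $U$ be a finite $\delta$-separated subset of the unit ball with $w(U)\ge w_0$. Then every convex $K\supseteq U$ with $w(K)\le(1+\eta)w(U)$ satisfies $\operatorname{xc}(K)\ge\exp(\gamma\,w(U)^2)$.

*Proof.* The statement is vacuous for $\delta>2$. Put $\lambda=\sqrt{1-\kappa^2}$. It suffices to deduce the statement for $\delta$ from the statement for $\delta/\lambda$, whose tolerance we call $\eta'$.

Suppose that it fails for $\delta$. Then there is a sequence of pairs $(U,K)$ with
$$w:=w(U)\to\infty,\qquad w(K)=w+o(w),\qquad\ln\operatorname{xc}(K)=o(w^2).$$
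By (F4), we may assume that $K$ lies in the unit ball. Limits, and the phrase "with high probability", refer to this sequence. For $u\in U$, define
$$\mathcal A(u)=\{v\in U:\ \|v\|\le1/2\ \text{ or }\ |\langle u,v\rangle|\ge\kappa\}.$$
This set contains $u$. It is covered by the three balls of radius $\lambda$ centered at $0$ and $\pm\kappa u$.

Let $W_t$ be a standard Brownian motion, and let $Z$ be the almost surely unique maximizer of $\langle W_1,\cdot\rangle$ on $U$. For $\tau\in(0,1/2]$, put
$$X_\tau=W_{1-\tau},\qquad G_\tau=W_1-X_\tau,\qquad K_\tau=\{x\in K:\langle X_\tau,x\rangle\ge(1-2\tau)w\}.$$
In Steps 1 and 2, $\tau$ may vary along the sequence, provided it stays bounded away from zero.

**Step 1: the maximizer lies in a narrow cap.** The vector $X_\tau-(1-\tau)W_1$ is independent of $W_1$. By (F1), with high probability
$$\langle X_\tau,Z\rangle=(1-\tau)w+o(w),\qquad\langle G_\tau,Z\rangle=\tau w+o(w).\tag{2}$$
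The quantity $\mathbb E[h_K(W_1)\mid X_\tau]$ is a 1-Lipschitz function of $X_\tau$ with mean $w+o(w)$. It is at least $(1-2\tau)w+\sqrt\tau\,w(K_\tau)$. Hence, with high probability,
$$Z\in K_\tau,\qquad w(K_\tau)\le3\sqrt\tau\,w.\tag{3}$$

**Step 2: the maximizer has many nearly optimal neighbors.** Let $k_\tau=\lceil e^{\tau w^2/10}\rceil$. Call $u\in U\cap K_\tau$ *lonely* if $|\mathcal A(u)\cap K_\tau|<k_\tau$.

Suppose there are at least $k_\tau(k_\tau+1)$ lonely points. We can then choose $k_\tau+1$ of them greedily, each outside the sets $\mathcal A(u)$ of the earlier ones. All but the first have norm above $1/2$, and their inner products are below $\kappa$ in absolute value. If $w(K_\tau)\le3\sqrt\tau w$, Proposition 1 gives $\operatorname{xc}(K)+1\ge k_\tau^{c_0}$, which is eventually false.

So with high probability there are fewer than $k_\tau(k_\tau+1)$ lonely points. They are determined by $X_\tau$, hence independent of $G_\tau$. By (F1) and (F2), the maximum of $\langle G_\tau,\cdot\rangle$ over them is at most $\sqrt{0.4}\,\tau w+o(w)$. By (2), $Z$ is not lonely. By (3) and (F1), also $\langle G_\tau,\cdot\rangle\ge-4\tau w$ on $K_\tau$. We conclude that, with high probability,
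$$\text{at least }k_\tau\text{ points }v\in\mathcal A(Z)\text{ satisfy }\ \langle W_1,v\rangle\ge h_K(W_1)-7\tau w.\tag{4}$$

**Step 3: at some scale, conditioning on the maximizer nearly amounts to a shift.** Let $H(\tau)$ be the conditional Shannon entropy of $Z$ given $X_\tau$. By (F2), $\ln|U|=O(w^2)$. Applying (F2) to $U\cap K_\tau$ and using (3), we obtain
$$H(\tau)\le C_1\tau w^2+o(w^2),$$
where $C_1$ depends only on $\delta$.

Let $p_z(x)=P(Z=z\mid X_\tau=x)$ and $a_\tau=\mathbb E[G_\tau\mid Z,X_\tau]$. Differentiating the Gaussian kernel gives $\nabla\ln p_Z(X_\tau)=a_\tau/\tau$. Itô's formula for $p_z\ln p_z$ then gives the de Bruijn identity
$$H'(\tau)=\frac{\mathbb E\|a_\tau\|^2}{2\tau^2}.$$
Given $(Z,X_\tau)$, the law of $G_\tau$ has relative entropy $-\ln p_Z(X_\tau)$ with respect to $\mathcal N(0,\tau I)$. Its expected relative entropy with respect to $\mathcal N(a_\tau,\tau I)$ is therefore
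$$\Delta(\tau)=H(\tau)-\frac{\mathbb E\|a_\tau\|^2}{2\tau}=-\tau^2\Big(\frac{H(\tau)}\tau\Big)'.$$
For each fixed $\tau_0>0$, it follows that eventually
$$\int_{\tau_0}^{1/2}\frac{\Delta(\tau)}\tau\,\frac{d\tau}\tau\le\frac{H(\tau_0)}{\tau_0}\le2C_1w^2 .$$
Fix $\theta\in(0,1/30)$, to be specified in terms of $\delta$ and $\eta'$. Choose $\tau_0$ with $\theta^2\ln(1/2\tau_0)\ge2C_1$. Then some $\tau\in[\tau_0,1/2]$ satisfies
$$\Delta(\tau)\le\theta^2\tau w^2.\tag{5}$$

**Step 4: passing to a smaller ball.** Take this $\tau$, and put $k=k_{\theta\tau}$ and $\xi=\theta\tau w$. For $z\in U$, let $f_z(y)$ be $h_K(y)$ minus the $k$-th largest value of $\langle y,\cdot\rangle$ on $\mathcal A(z)$, truncated above at $w$. If $|\mathcal A(z)|<k$, set $f_z=w$. Each $f_z$ is nonnegative and 2-Lipschitz.

Statement (4) at scale $\theta\tau$ gives $\mathbb Ef_Z(W_1)\le7\xi+o(w)$. By (5) and (F3), applied conditionally on $(Z,X_\tau)$, an independent $g$ satisfies
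$$\mathbb Ef_Z(X_\tau+a_\tau+\sqrt\tau g)\le(7+2\sqrt2)\xi+o(w)\le10\xi .$$
Fix deterministic $z$ and $y$ with $\mathbb Ef_z(y+\sqrt\tau g)\le10\xi$. Define the depth
$$\operatorname{dep}(x)=\mathbb E\,h_K(y+\sqrt\tau g)-\langle y,x\rangle,$$
which is nonnegative on $K$. By Markov's inequality and (F1), with probability at least $1/3$ there are $k$ points $v\in\mathcal A(z)$ such that
$$\operatorname{dep}(v)-21\xi\le\sqrt\tau\langle g,v\rangle\le2w.\tag{6}$$
Such points have depth at most $3w$.

Partition $\mathcal A(z)\cap\{\operatorname{dep}\le3w\}$ into $J=O(1)$ pieces, so that each lies in one ball of radius $\lambda$ and has its depths in one interval $[b-\xi,b]$. Some piece $U'$ contains $k/J$ points satisfying (6) with probability at least $1/3J$. By (F1) and (F2),
$$\sqrt\tau\,w(U')\ge b-23\xi,\qquad w(U')\ge\tfrac14c_S\,\delta\sqrt{\theta\tau}\,w.$$
The set $K'=K\cap\{\operatorname{dep}\le b\}$ contains $U'$, and the definition of depth gives $\sqrt\tau\,w(K')\le b$. Therefore
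$$w(K')-w(U')\le23\,\theta\sqrt\tau\,w\le\frac{92\sqrt\theta}{c_S\,\delta}\,w(U').$$
Choose $\theta$ so that the last fraction is at most $\eta'$. After a translation and a dilation by $1/\lambda$, the statement for $\delta/\lambda$ applies to $(U',K')$. It gives $\ln\operatorname{xc}(K')=\Omega(w^2)$. This contradicts $\operatorname{xc}(K')\le\operatorname{xc}(K)+1$. ∎

The constants in Proposition 2 deteriorate very quickly as $\delta\to0$, so it gives no power law by itself. From now on we use it only with $\delta=1/2$.

### Ties in the posterior

Fix $V$, $V_0$, $\alpha$ and $r$ as in Theorem 1. Let $v$ be uniform on $V$, and observe $Y_t=tv+W_t$, where $W_t$ is an independent Brownian motion. Since the columns have unit norm, the conditional law of $v$ given $Y_t$ is
$$\pi_t(u)=\frac{e^{\langle Y_t,u\rangle}}{\sum_{u'\in V}e^{\langle Y_t,u'\rangle}}.$$
This is the stochastic localization process of Eldan [13].

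**Definition 2** (Tie). A triple $(t,D,\Xi)$ is a *tie* if, with probability at least $e^{-\Xi}$, there are distinct $u,u'\in V_0$ with $\|u-u'\|\le D$ and $\pi_t(u),\pi_t(u')\ge e^{-\Xi}$.

A tie remains a tie when $\Xi$ increases. We first find a tie with no constraint on the distance.

**Lemma 2** (Initial tie). Suppose that $N$ is sufficiently large, that $V_0$ is $10/\sqrt N$-separated, and that $h:=\alpha N^{-5}>e^{-N/3}$. Then $(t,2,\ln(1/h))$ is a tie for some $t\ge N/10$.

*Proof.* Condition on $v\in V_0$. We follow $\pi_t(v)$ from $t_0=N/10$ to $t_1=N^2$.

Let $\bar v$ be the mean of $V$. Jensen's inequality gives
$$\ln\pi_{t_0}(v)\le-N\ln2+2t_0+\langle W_{t_0},v-\bar v\rangle .$$
So $\pi_{t_0}(v)<h$ with probability $1-o(1)$.

For $u\in V_0\setminus\{v\}$, the variable $\langle Y_{t_1},u-v\rangle$ is Gaussian with variance $\sigma^2\ge100N$ and mean $-\sigma^2/2$. By a union bound, all these variables are below $-N$ with probability $1-o(1)$. In that case $\pi_{t_1}(v)\ge\pi_{t_1}(V_0)/2$. Moreover, the unconditional probability that $v\in V_0$ and $\pi_{t_1}(V_0)<\alpha/8$ is at most $\alpha/8$. So $\pi_{t_1}(v)\ge\alpha/16>h$ with conditional probability at least $7/8-o(1)$.

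Divide $[t_0,t_1]$ into $1000N^3$ equal steps. With probability $1-o(1)$, no $\langle W_t,u\rangle$ with $u\in V$ changes by more than $1/4$ between consecutive grid times. Then $\ln\pi_t(v)$ changes by at most $1$ per step. With conditional probability at least $1/2$, it therefore lies in $[\ln h,\ln h+1]$ at some grid time.

Removing the conditioning, some grid time $t$ satisfies
$$P\big(v\in V_0,\ h\le\pi_t(v)\le eh\big)\ge\alpha N^{-4}.$$
Let $Q$ count the points $u\in V_0$ with $h\le\pi_t(u)\le eh$. The probability above is at most $eh\,\mathbb EQ$, so $\mathbb EQ\ge N/e\ge2$. Since $Q\le1/h$ always, $P(Q\ge2)\ge h$. ∎

### Halving the distance of a tie

The next lemma is the source of the power law. Its cost is a constant factor in $\Xi$, independent of the scale $D$.

**Lemma 3** (Halving). There is an absolute constant $L\ge4$ with the following property. If $(t,D,\Xi)$ is a tie with $\Xi\ge\ln(Lr^2)$ and $tD^2\ge L\Xi$, then $(t,D/2,L\Xi)$ is a tie.

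*Proof.* Let $S$ be a sufficiently large absolute perfect square. Put
$$L=2S,\qquad s=S\Xi,\qquad\xi=\sqrt{\Xi s}=s/\sqrt S,\qquad\tau=s/D^2\le t .$$
If the tied pair can be taken at distance at most $D/2$ with probability at least $e^{-\Xi}/2$, we are done. Otherwise it can be taken at distance in $(D/2,D]$ with that probability.

Given $Y_t$, the point $v$ has law $\pi_t$. Hence, with probability at least $e^{-2\Xi}/2$, there is $u\in V_0$ with
$$D/2<\|u-v\|\le D,\qquad\pi_t(v),\,\pi_t(u)\ge e^{-\Xi}.$$
Choose $u$ as a function of $(v,Y_t)$. Note that $|\langle Y_t,u-v\rangle|\le\Xi$.

**Step 1: going back in time.** Write $Y_t=y+G$, where $y=Y_{t-\tau}+\tau v$. Then $G\sim\mathcal N(0,\tau I)$ is independent of $(v,y)$. Define $\operatorname{dep}(x)=\langle y,v-x\rangle$.

The Brownian bridge decomposition gives $Y_{t-\tau}=(1-\tau/t)Y_t+W'$. Here $W'$ is a centered Gaussian with covariance at most $\tau I$, independent of $(v,Y_t)$. Since $u$ and $v$ have unit norm,
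$$\operatorname{dep}(u)=(1-\tau/t)\langle Y_t,v-u\rangle+\langle W',v-u\rangle+\tfrac\tau2\|u-v\|^2 .$$
The first term is at most $\Xi$ in absolute value. The second is at most $\sqrt s$ in absolute value with conditional probability at least $1/2$. The third lies in $[s/8,s/2]$. For large $S$, these bounds give $\operatorname{dep}(u)\in[s/10,s]$.

Let $\mathcal E$ be the event that $\pi_t(v)\ge e^{-\Xi}$ and that some $u\in V_0$ satisfies
$$\|u-v\|\le D,\qquad\operatorname{dep}(u)\in[s/10,s],\qquad\langle G,u-v\rangle\ge\operatorname{dep}(u)-\Xi.\tag{7}$$
We have shown that $P(\mathcal E)\ge e^{-2\Xi}/4\ge2e^{-5\Xi}$. Call $(v,y)$ *good* if $P(\mathcal E\mid v,y)\ge e^{-5\Xi}$. Then $(v,y)$ is good with probability at least $e^{-5\Xi}$.

**Step 2: the competitors of $v$ carry the local width.** Fix a good pair. Split $(0,s]$ into $\sqrt S\le e^{\Xi}$ intervals of length $\xi$. For one of them, $(b-\xi,b]$ with $b\ge s/10$, the event $\mathcal E$ occurs with a witness $u$ whose depth lies in this interval with conditional probability at least $e^{-6\Xi}$. Define
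$$U=\{u\in V_0:\|u-v\|\le D,\ b-\xi<\operatorname{dep}(u)\le b\},$$
$$K=\{x\in\operatorname{conv}V:\|x-v\|\le D,\ \operatorname{dep}(x)\le b\}.$$
On that event, (7) gives $h_{U-v}(G)\ge b-\xi-\Xi$. Also, $\pi_t(v)\ge e^{-\Xi}$ implies $\langle Y_t,x-v\rangle\le\Xi$ for all $x\in\operatorname{conv}V$. So $h_{K-v}(G)\le b+\Xi$.

Both support functions are $\sqrt s$-Lipschitz in the standard Gaussian $G/\sqrt\tau$. By (F1), a deviation of $4\xi$ from the mean in a given direction has probability at most $e^{-8\Xi}<e^{-6\Xi}$. Since $\Xi\le\xi$, we obtain
$$b-6\xi\le\sqrt\tau\,w(U)\le\sqrt\tau\,w(K)\le b+5\xi .$$
Take $\eta,\gamma,w_0$ from Proposition 2 with $\delta=1/2$. For large $S$, the last display gives
$$w(K)\le(1+\eta)w(U),\qquad w(U)^2/D^2\ge s/400\ge w_0^2.$$
If $U$ were $D/2$-separated, Proposition 2 applied to $(U-v)/D$ would give
$$\operatorname{xc}(K)\ge e^{\gamma S\Xi/400}>e^{\Xi}\ge4r^2,$$
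contradicting (F4). So $U$ contains distinct points $u_1,u_2$ at distance less than $D/2$. We choose them as functions of $(v,y)$ alone.

**Step 3: the new pair is tied.** Except with conditional probability $2e^{-8\Xi}$, both $\langle G,u_i-v\rangle$ are at least $-4\xi$. So this happens together with $\mathcal E$ with conditional probability at least $e^{-5\Xi}-2e^{-8\Xi}\ge e^{-6\Xi}$. In that case,
$$\pi_t(u_i)=\pi_t(v)\,e^{\langle G,u_i-v\rangle-\operatorname{dep}(u_i)}\ge e^{-\Xi-4\xi-s}\ge e^{-L\Xi}\qquad(i=1,2).$$
Averaging over good pairs, the total probability is at least $e^{-11\Xi}\ge e^{-L\Xi}$. ∎

### Proof of Theorem 1

Put $\varepsilon=\ln(rN/\alpha)/N$ and $c=\ln4/\ln(4L)$. By enlarging $C$, we may assume that $\varepsilon$ is below any given absolute constant. Then $N$ is large and $\varepsilon\ge1/N$. We may also assume that $V_0$ is $10/\sqrt N$-separated, since otherwise the conclusion already holds.

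Define $D_j=2^{1-j}$ and $\Xi_j=5\varepsilon NL^j$. By Lemma 2, $(t,D_0,\Xi_0)$ is a tie for some $t\ge N/10$. Moreover, $\Xi_0\ge\ln(Lr^2)$.

Let $j$ be the first index with $ND_j^2/10<L\Xi_j$. Lemma 3 applies at every earlier index, so $(t,D_j,\Xi_j)$ is a tie. In particular, $V_0$ contains distinct points $u,u'$ at distance at most $D_j$. The choice of $j$ gives $(4L)^{-j}\le13L\varepsilon$. Hence
$$1-\langle u,u'\rangle\le D_j^2/2=2\cdot4^{-j}\le2(13L\varepsilon)^c.\qquad∎$$

## Discussion on the exponent and on other decoders

The exponent $c$ produced by the proof is extremely small, and we have not determined the best one. Block sketches show that it cannot exceed $1$. For dynamic programming along a chain, the decoder used in [1], exponent $1$ does hold when $V_0=V$. The following is an analogue, for real sketches, of the trellis bounds of [2].

**Proposition 3.** Let $\mu<1$. Suppose that the $r$ edges of an acyclic graph carry vectors, and that the set of sums along source–sink paths is exactly $V$. Then $\log_2(r+1)\ge(1-\mu)N/2$.

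*Proof.* Call a path *rigid* if all paths with the same endpoints have the same sum. Walk along a path with sum $u\in V$. Follow the longest rigid initial segment, mark the next edge, and restart after it. The list of marked edges determines $u$.

Suppose there are $J$ marked edges. Each of the $J$ segments ending with a marked edge can be rerouted, changing the sum by some $e_j\ne0$. Since $u+e_j\in V$, we have $\langle u,e_j\rangle\le\mu-1$. Rerouting all segments at once gives $u+\sum_je_j\in V$, so $1-J(1-\mu)\ge-1$. Therefore $2^N\le(r+1)^{2/(1-\mu)}$. ∎

Theorem 1 concerns convex formulations that are exact for every input $y$. It does not bound the running time of arbitrary algorithms. Nor does it apply to heuristic decoders, such as the quantum annealers considered in [1], or to decoders that only handle a restricted set of inputs. A sketch with low coherence and a cheap decoder must use one of these routes.

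## Conclusion

We proved a power law between the size of an exact convex decoder and the coherence of every large set of columns of a sketch. The high coherence of the structured sketches in MCCO is therefore not an accident of their design. Any sketch with a polynomial-size linear or semidefinite decoder has coherence $1-N^{-\Omega(1)}$, and this persists even if only a fraction $e^{-\sqrt N}$ of its columns is kept. It remains open whether the exponent can be raised to $1$, which would make block sketches essentially optimal.

## References

1. B. Chevalier, S. Yamaguchi, W. Roga and M. Takeoka. A compressive sensing inspired Monte-Carlo method for combinatorial optimization. arXiv:2510.24755 (2025).
2. A. Lafourcade and A. Vardy. Asymptotically good codes have infinite trellis complexity. *IEEE Trans. Inf. Theory* **41** (1995).
3. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* **43** (1991).
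4. J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** (2013).
5. J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* **153** (2015).
6. J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC* (2015).
7. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026).
8. P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).
9. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026).
10. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649 (2018).
11. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press (2013).
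12. D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019).
13. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** (2013).
14. R. Bhatia. *Matrix Analysis*. Springer (1997).
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014).

## Supplementary Information

We prove Lemma 1, so that the main text does not depend on the parameters of [9]. Section 1 treats one bit, and Section 2 treats the whole cube. Throughout, $p=q/(q-1)\in(1,3/2]$.

### 1. A two-point inequality

**Lemma S1.** Let $M\pm E\succeq0$, and put $M_t=M+tE$ and $R_t=M_t^{1/2}$. Let $P=(R_\rho+R_{-\rho})/2$ and $Q=(R_\rho-R_{-\rho})/2$. Then
$$\operatorname{tr}(P^2+64Q^2)^p\le\tfrac12\big(\operatorname{tr}M_1^p+\operatorname{tr}M_{-1}^p\big).$$

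*Proof.* By continuity, assume $M\pm E\succ0$. Let $\psi(s)=\operatorname{tr}M_s^p$. In an eigenbasis of $M_s$, with eigenvalues $m_i$, the Daleckii–Krein formula [14] gives
$$\psi''(s)=p\sum_{i,j}\frac{m_i^{p-1}-m_j^{p-1}}{m_i-m_j}E_{ij}^2=c_p\int_0^\infty x^{p-1}\operatorname{tr}\big[((x+M_s)^{-1}E)^2\big]\,dx,$$
where $c_p>0$ and the quotient is a derivative when $m_i=m_j$. As a function of $M_s$, the integral is decreasing in the semidefinite order and homogeneous of degree $p-2$.

For $|s|\le1$ and $|t|\le1/2$, we have $M_s\preceq2M\preceq4M_t$. Hence $\psi''(s)\ge\psi''(t)/4$, and
$$J:=\frac{\psi(1)+\psi(-1)}2-\psi(0)=\frac12\int_{-1}^1(1-|s|)\psi''(s)\,ds\ge\frac{\psi''(t)}8.$$

In an eigenbasis of $M_t$, the derivative $\dot R_t$ has entries $E_{ij}/(\sqrt{m_i}+\sqrt{m_j})$. Operator monotonicity of $x^{p-1}$ and the mean value theorem give
$$\operatorname{tr}(M^{p-1}\dot R_t^2)\le2\operatorname{tr}(M_t^{p-1}\dot R_t^2)\le2\sum_{i,j}\max(m_i,m_j)^{p-2}E_{ij}^2\le\frac{2\psi''(t)}{p(p-1)}\le\frac{16J}{p(p-1)}.$$
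Since $Q=\frac12\int_{-\rho}^\rho\dot R_t\,dt$, the triangle inequality yields $\operatorname{tr}(M^{p-1}Q^2)\le16\rho^2J/(p(p-1))$.

Finally, $P^2+Q^2=M$, so $Y=P^2+64Q^2=M+63Q^2$ satisfies $Y\preceq64M$. By convexity of $Y\mapsto\operatorname{tr}Y^p$,
$$\operatorname{tr}Y^p-\psi(0)\le63p\operatorname{tr}(Y^{p-1}Q^2)\le2^{12}p\operatorname{tr}(M^{p-1}Q^2)\le\frac{2^{16}\rho^2}{p-1}J\le J.\qquad∎$$

### 2. Proof of Lemma 1

Fix $x_2,\dots,x_m$ and write $A=M+x_1E$. With $P$ and $Q$ as in Lemma S1, define
$$A^{(1)}(x_2,\dots,x_m)=\begin{pmatrix}P\\8Q\end{pmatrix}\begin{pmatrix}P&8Q\end{pmatrix}\succeq0 .$$
Its nonzero eigenvalues are those of $P^2+64Q^2$, so $\mathbb E\operatorname{tr}(A^{(1)})^p\le\mathbb E\operatorname{tr}A^p$. Applying noise to the first bit of $A$ gives
$$M+\rho x_1E=(P+x_1Q)^2=\begin{pmatrix}I&x_1I/8\end{pmatrix}A^{(1)}\begin{pmatrix}I\\x_1I/8\end{pmatrix}.$$
This expression is linear in $A^{(1)}$. We may therefore repeat the construction on $A^{(1)}$ with the second bit, and so on. After $m$ steps we obtain a constant matrix $\Gamma\succeq0$, with $r\times r$ blocks indexed by subsets of $\{1,\dots,m\}$, such that
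$$(\operatorname{tr}\Gamma^p)^{1/p}\le r,\qquad\mathsf N_\rho A(x)=\sum_{S,S'}8^{-|S|-|S'|}x^Sx^{S'}\Gamma_{SS'}.$$

Write $\Gamma_{SS'}=C_S^TC_{S'}$ and $F(x)=\sum_S8^{-|S|}x^SC_S$. Then $\mathsf N_\rho A=F^TF$, and $\|F(x)\|^2\le r$ for all $x$. Let $F_>$ be the part of $F$ of degree above $n$.

Bonami's inequality [15] states that $\|f\|_4^2\le\sum_S3^{|S|}\hat f(S)^2$ for real $f$. We apply it to each entry of $F_>$, and then use Hölder's inequality for Schatten norms:
$$\|F_>\|_4^2\le\sum_{|S|>n}\Big(\frac3{64}\Big)^{|S|}\operatorname{tr}\Gamma_{SS}\le r\Big(r\sum_{j>n}\binom mj\Big(\frac3{64}\Big)^{jq}\Big)^{1/q}.$$
For $j>n$ we have $\binom mj\le(em/n)^j\le e^{qj}$. Since $3e/64<e^{-2}$,
$$\|F_>\|_4^2\le r^2\sum_{j>n}(3e/64)^j\le r^2e^{-2n}.$$
The polynomial $\Sigma=(F-F_>)^T(F-F_>)$ is positive semidefinite on the cube and has degree at most $2n$. Moreover,
$$\|\mathsf N_\rho A-\Sigma\|_2\le2\sqrt r\,\|F_>\|_2+\|F_>\|_4^2\le3r^2e^{-n}.\qquad∎$$
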